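# The optimality gap of ODE policies in deep reinforcement learning: sharp rates and a parity effect

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider Gaussian policies whose mean is the time-$T$ map of $\dot z=\tanh(W(s)z+b(s))$ with bounded parameters, as proposed by Gottschalk, Burger and Gerdts. We ask how much reward the best such policy loses against the best feedback. For linear systems with an affine optimal feedback of gain $K\ne I$, the sign of $\det K$ decides. The loss is $e^{-\Theta(T^2)}$ if $\det K>0$. It is $e^{-\Theta(T)}$ if $\det K=0$, or if $\det K<0$ and the dimension is at least three. Thus, steering a moving point with loss $\delta$ takes a depth of order $\sqrt{\log(1/\delta)}$ in even dimensions and of order $\log(1/\delta)$ in odd dimensions $d\ge3$. On the line it is impossible for small $\delta$. The main step is an approximation theorem. For $d\geq3$, these flows approximate every real-analytic map in $L^p$ at an exponential rate in $T$, without additional state variables. The rate is sharp for every target that is not an orientation-preserving embedding.

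**MSC:** 93E35; 93B05; 41A25; 68T07

**Keywords:** Reinforcement learning; Neural ODE; Optimality gap; Approximation rates

## 1 Introduction

A residual network can be read as a discretized differential equation [2, 3]. Gottschalk, Burger and Gerdts [1] use this in Reinforcement Learning. They replace the network inside a Gaussian policy by an ODE, derive a minimum principle, and train the policy to steer a point in the plane. In their conclusion, they suggest that this viewpoint might reveal the depth which a task requires.

The replacement has a side effect. The feedback law becomes an orientation-preserving diffeomorphism from states to controls. But the natural feedback for a moving point is a negative multiple of the position error, which preserves orientation only in even dimensions. This leads to our question: *how much reward does the best ODE policy of a given depth lose, and does it matter that the example in [1] is two-dimensional?*

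We answer this with matching bounds in Theorem 5. The loss decays like $e^{-\Theta(T^2)}$ in the plane and like $e^{-\Theta(T)}$ in three-dimensional space. The hardest part is the upper bound in odd dimensions, where a flow has to imitate a reflection up to an error $\delta$ in time $O(\log(1/\delta))$. Theorem 4 achieves this for every real-analytic target and every input distribution on a compact set.

It is well known that neural ODEs cannot represent reflections [4–6]. In $L^p$ and for $d\ge2$, this obstruction disappears, both for diffeomorphisms [7] and for neural flows [8]. The quantitative constructions in [9, 10] rearrange the cells of a fine partition, with a number of elementary moves that grows like a power of $1/\delta$. The theory in [11] describes the minimal time for diffeomorphisms that can be approximated within a bounded time. For orientation-reversing or non-injective targets, we know of no earlier logarithmic bound on the time. Nor do we know of sharp rates for the loss of ODE policies. As in [11], depth means the time horizon. In contrast to [9, 10], we do not bound the number of switches of the parameters.

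Several of our ideas come from elsewhere. Producing many oscillations by iteration is standard for discrete networks [12], and so is storing several numbers in the digits of one [13]. In our setting all steps are invertible and analytic, and each iteration has to be very accurate at bounded cost. We solve this with an analytic map of the sphere, obtained by a variant of a surgery of Berger [14] that builds on Katok [15]. We show that tanh flows of bounded depth reproduce this map with arbitrary accuracy on a large sphere.

## 2 Reinforcement learning with ODE policies

We write $|\cdot|$ for the maximum norm, $\|\cdot\|_2$ for the Euclidean norm and $Q_R=[-R,R]^d$. Positive constants $c,C$ may change from line to line.

### 2.1 Markov decision process

States and controls belong to $\mathbb R^d$. For a fixed initial state $x_0$ and a Borel map $\mu$ of at most linear growth, the closed loop is

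$$x_{k+1}=Ax_k+Bu_k,\qquad u_k=\mu(x_k)+\sigma\epsilon_k. \tag{1}$$

Here $\sigma>0$ is fixed and the $\epsilon_k$ are independent standard normal vectors. We minimize the negative expected total reward

$$J(\mu)=-\mathbb E\sum_{k=0}^n r_k(x_k,u_k).$$

### 2.2 Parameterized policy

Let $\theta=(W,b)\in L^\infty([0,T],U)$. As in [1], the mean of the policy is $\Phi_\theta(x)=z(T)$, where

$$\dot z(s)=\tanh\big(W(s)z(s)+b(s)\big),\qquad z(0)=x. \tag{2}$$

We call $\Phi_\theta$ a flow map of depth $T$. For compact $U$, Gronwall's inequality provides $L\ge1$ such that every such map satisfies

$$|\Phi(x)-x|\le T,\qquad \det D\Phi>0,\qquad \|D\Phi^{\pm1}\|_\infty,\ \|D^2\Phi^{\pm1}\|_\infty\le e^{LT}. \tag{3}$$

### 2.3 The optimality gap

We make the following assumptions.

1. The set $U$ is compact and contains a neighborhood of the origin.
2. The matrix $B$ is invertible and $2\le n<\infty$.
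3. There is an affine map $\mu^*(x)=Kx+\kappa$ such that, for every $\mu$ and its trajectories (1),

$$c\sum_{k<n}\mathbb E\min\{1,|(\mu-\mu^*)(x_k)|^2\}\le J(\mu)-J(\mu^*)\le C\sum_{k<n}\mathbb E|(\mu-\mu^*)(x_k)|^2. \tag{4}$$

In Sect. 5, we verify (4) for the moving point and for linear-quadratic regulators. Our object of study is the optimality gap

$$\Delta(T)=\inf_{\theta\in L^\infty([0,T],U)}J(\Phi_\theta)-J(\mu^*).$$

Translations are flow maps. Hence, for $K=I$, the gap vanishes at finite depth.

## 3 Reachable maps

We first record what flows of depth $T$ cannot do.

**Lemma 1** *Let $F$ be a $C^2$ map near a cube $E$. Assume that $F$ is not injective on the interior of $E$, or that $\det DF\le0$ at an interior point. Then there is $C$ such that, for large $T$, every flow map of depth $T$ satisfies $|\Phi-F|\ge e^{-CT}$ on a subset of $E$ of volume at least $e^{-CT}$.*

*Proof* Let $\delta=\max_E|\Phi-F|$. By (3),

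$$2\delta\ge e^{-LT}|x-x'|-|F(x)-F(x')|\qquad(x,x'\in E).$$

If $F$ is not injective, this gives $\delta\ge ce^{-LT}$. If $DF(x)$ is singular, we take $x'-x$ in its kernel, with length a small multiple of $e^{-LT}$, and get $\delta\ge ce^{-2LT}$.

If $\det DF(x)<0$, then $F$ has degree $-1$ over $F(x)$ on a small ball around $x$. The degree is stable under small uniform perturbations, and the degree of $\Phi$ is nonnegative. Thus $\delta\ge c$.

In all cases, the claim follows because $\Phi-F$ is $Ce^{LT}$-Lipschitz on $E$. □

For upper bounds, we may shrink $U$ to a cube of some radius $\beta\le1$ and substitute $(\beta z,\beta s)$ for $(z,s)$. Rescaling states and controls in this way preserves our assumptions and the matrix $K$. In all constructions, we therefore take

$$U=\{|W_{ij}|\le1,\ |b_i|\le\beta\}.$$

Let $\mathcal R(T)$ be the closure of the set of flow maps of depth $T$ under locally uniform convergence. These sets increase with $T$, and their elements are smooth diffeomorphisms satisfying (3). They are invariant under inversion and under conjugation by signed permutations. Furthermore, $\mathcal R(T)\circ\mathcal R(T')\subset\mathcal R(T+T')$.

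For a function $h$, let $\|h\|_*$ be the least total variation of a signed measure $\nu$ on $[-1,1]^d\times[-\beta,\beta]$ with

$$h(x)=\int\tanh(w\cdot x+b)\,d\nu(w,b).$$

For a vector field, we add the norms of the components. Constant fields have finite norm. The next statement is the classical relaxation principle (see [16], and [17] for neural ODEs).

**Lemma 2** *Let $V_s$ be a vector field which is piecewise continuous in $s$ on a compact interval. If $\|V_s\|_*\le a(s)$ for a positive piecewise continuous function $a$, then its flow map belongs to $\mathcal R(\int a\,ds)$.*

*Proof* After a change of time, $a=1$. Each $V_s$ is then a locally uniform limit of convex combinations of the admissible fields $0$ and $\pm\tanh(w\cdot x+b)e_i$. All these fields are uniformly bounded and uniformly Lipschitz. By Gronwall's inequality, we may therefore assume that $V_s$ is such a combination and is piecewise constant in $s$. The Lie–Trotter formula approximates its flow by flows of admissible fields with the same total time. □

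## 4 Derivation of the rates

### 4.1 Basic results from analysis and topology

We use three groups of classical results.

**Theorem 1** (Bernstein–Walsh–Siciak [18]) *Let $E\subset\mathbb R^d$ be a finite union of closed cubes. If $h$ is real-analytic near $E$, there are polynomials $p_m$ of degree at most $m$ with $|h-p_m|\le Ce^{-cm}$ on $E$. Moreover, for $m\ge1$, the coefficients of any polynomial $p$ of degree at most $m$ are bounded by $C^m\max_E|p|$.*

**Theorem 2** *Let $P_k$ be the Legendre polynomials.*

(a) (Funk–Hecke [19]) *For a continuous $g$, a spherical harmonic $h$ of degree $k$ and $y\in\mathbb S^2$,*
$$\int_{\mathbb S^2}g(w\cdot y)h(w)\,dw=2\pi h(y)\int_{-1}^1g(t)P_k(t)\,dt.$$

(b) ([20]) *If $h_s(y)$ is real-analytic on $[0,1]\times\mathbb S^2$, its spherical harmonic components satisfy $|h_{s,k}|\le Ce^{-ck}$.*

(c) (Neumann, Heine [21, Ch. XV]) *For $y>0$,*
$$\int_{-1}^1\frac{P_k(t)}{iy-t}\,dt=2i^{-k-1}q_k(y),\qquad q_k(y)=\int_0^\infty\big(y+\sqrt{1+y^2}\cosh t\big)^{-k-1}dt.$$

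The constants in (b) are uniform in $s$, since they depend only on Cauchy estimates for $h_s$.

**Theorem 3** (Morrey, Grauert [22, Sect. 2.5]; Smale [23]) *Analytic maps are $C^1$-dense among the smooth maps between compact real-analytic manifolds. In particular, a real-analytic surface homeomorphic to $\mathbb S^2$ is analytically diffeomorphic to it. Every orientation-preserving diffeomorphism of $\mathbb S^2$ is smoothly isotopic to the identity.*

We also need a version of the familiar approximation of analytic functions by shallow networks (cf. [24, 25]).

**Lemma 3** *Let $h$ be real-analytic near a compact set $E\subset\mathbb R^d$. For every $N\ge1$, there is $\tilde h$ with $\|\tilde h\|_*\le e^{CN}$ and $|\tilde h-h|\le e^{-N}$ on $E$.*

*Proof* We enlarge $E$ to a finite union of cubes. By Theorem 1, it suffices to approximate each monomial $x^\alpha$ of degree $j\le m$ up to $e^{-C'm}$ with norm $e^{O(m)}$, for any given $C'$.

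We have $\tanh t=\sum_{k\text{ odd}}\gamma_kt^k$ with $2^{-k}\le|\gamma_k|\le1$. Let $k\in\{j,j+1\}$ be odd and let $m'\ge k$. Consider polynomials of degree at most $m'$ in $y\in[-1,1]^{d+1}$. By Theorem 1 and the Hahn–Banach theorem, their coefficient of $y_1^{\alpha_1}\cdots y_d^{\alpha_d}y_{d+1}^{k-j}$ is given by integration against a measure $\nu$ of variation at most $C_0^{m'}$, where $C_0\ge1$.

Fix $0<\varrho\le\beta$ such that $|\varrho\,y\cdot(x,1)|\le1/(eC_0)$ for all these $y$ and all $x\in E$. Truncating the series at degree $m'$ gives

$$\int\tanh\big(\varrho\,y\cdot(x,1)\big)\,d\nu(y)=\gamma_k\varrho^k\frac{k!}{\alpha!}\,x^\alpha+O(e^{-m'}).$$

The factor in front of $x^\alpha$ has modulus at least $(\varrho/2)^{m+1}$. We divide by it and take $m'$ to be a large multiple of $m$. □

### 4.2 Affine maps with positive determinant

A neuron that sweeps across the whole real line produces an exactly affine map. Stopping the sweep at distance $O(R)$ would only give an accuracy of $e^{-O(R)}$. Instead, we imitate the distant part of the sweep by nearby neurons.

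**Lemma 4** *Let $G$ be affine with positive determinant. There is $C$ such that, for every $R\ge1$, some $\Phi\in\mathcal R(CR)$ satisfies $|\Phi-G|\le e^{-R^2}$ on $Q_R$.*

*Proof* It is enough to consider large $R$. The property is stable under composition, since we can apply it with a constant multiple of $R$. It holds for translations. Therefore, we only need to treat, up to translations and for $|a|\le1/2$, the maps

$$x_i\mapsto x_i+2ax_j\quad(i\ne j),\qquad x_j\mapsto\tfrac{1+a}{1-a}\,x_j\quad(i=j).$$

Set $\gamma(s)=s$ in the first case and $\gamma(s)=s+a|s|$ in the second. On $[-S,S]$, consider the field

$$Z_s(x)=a\big[\tanh(x_j-\gamma(s))+\operatorname{sign}s\big]e_i.$$

For $i\ne j$, its flow adds $a\log\frac{\cosh(x_j+S)}{\cosh(x_j-S)}$ to $x_i$. This tends to $2ax_j$ as $S\to\infty$.

For $i=j$, the variable $p=x_j-\gamma(s)$ satisfies $\dot p=a\tanh p-1$. Hence $\tau(p)+s$ equals a constant $t_0$, where

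$$\tau(p)=\int_0^p\frac{dt}{1-a\tanh t}=\frac p{1\mp a}+\tau_\pm+o(1)\qquad(p\to\pm\infty).$$

Comparing $s=-S$ with $s=S$ gives

$$\frac{x_j(-S)}{1-a}+\tau_+=\frac{x_j(S)}{1+a}+\tau_-+o(1).$$

In both cases, the flow map converges locally uniformly to the desired map.

Moreover, trajectories starting in $Q_R$ stay in $Q_{C_1R}$, with $C_1$ independent of $S$. For $i\ne j$, this follows from $\int|Z_s(x)|\,ds\le C(1+|x_j|)$. For $i=j$, it follows from $x_j(s)=\tau^{-1}(t_0-s)+\gamma(s)$, because $t_0=O(R)$ and $\tau^{-1}(t)=t-a|t|+O(1)$.

Now let $\ell=(C_1+2)R$, $x\in Q_{C_1R+1}$ and $\gamma(s)>\ell$. With $v=e^{2(x_j-\ell)}\le e^{-2R}$ and $q=e^{-2(\gamma(s)-\ell)}$, we have

$$\tanh(x_j-\gamma(s))+1=q\,g(q),\qquad g(q)=\frac{2v}{1+vq}.$$

We interpolate $g$ at $m+1$ equidistant nodes $q_l=e^{2b_l}$ spanning $[e^{-2\beta},1]$, where $m=\lceil R\rceil$. On $[0,1]$, the Lagrange polynomials satisfy $\sum_l|L_l|\le(2e/(1-e^{-2\beta}))^m$, and $|g^{(m+1)}|/(m+1)!\le2v^{m+2}$. Thus

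$$\Big|\tanh(x_j-\gamma(s))+1-\sum_l\frac{qL_l(q)}{q_l}\big[\tanh(x_j-\ell+b_l)+1\big]\Big|\le2qe^{-2R^2}. \tag{5}$$

The moduli of the coefficients in this sum add up to at most $qC^m$. Choose $C_2$ such that the integral of $qC^m$ over $\{s:\gamma(s)>\ell+C_2R\}$ is at most one. On this set, we replace the bracket in $Z_s$ by the sum in (5). We proceed symmetrically where $\gamma(s)<-\ell-C_2R$.

On $Q_{C_1R+1}$, the time integral of the change is $O(e^{-2R^2})$, and the time integral of the Lipschitz constant of $Z_s$ is $O(R)$. By Gronwall's inequality, trajectories from $Q_R$ change by at most $Ce^{CR-2R^2}$. In particular, they remain in that cube. For large $R$ and sufficiently large $S$, we obtain the required accuracy.

It remains to bound the depth. On the middle time interval, which has length $O(R)$, we use the variable $x-\gamma(s)e_j$. In this variable, the field has bounded norm $\|\cdot\|_*$. On the two outer intervals, we use $x\mp\ell e_j$, and the norm has a bounded integral. The four changes of variable are translations of length $O(R)$. Lemma 2 now gives depth $O(R)$, uniformly in $S$. □

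### 4.3 A hyperbolic map on a sphere

Next, we construct one map of bounded depth whose iterates multiply a frequency without any error. The first observation is that, on a large sphere, Lemma 3 can be made exact.

**Lemma 5** *Let $h_s(y)$ be real-analytic on $[0,1]\times\mathbb S^2$. For every sufficiently large $R$, there are functions $\tilde h_s$ on $\mathbb R^3$, continuous in $s$, with $\sup_s\|\tilde h_s\|_*<\infty$ and $\tilde h_s(Ry)=h_s(y)$ for $y\in\mathbb S^2$.*

*Proof* Let $R\ge2$ and $\Lambda_k(b)=\int_{-1}^1\tanh(Rt+b)P_k(t)\,dt$. We claim that there are $b_k\in[0,\beta]$ with

$$|\Lambda_k(b_k)|\ge c_Re^{-2\pi k/R}. \tag{6}$$

With $y_m=\pi(m+\frac12)/R$, the partial fraction expansion of tanh reads

$$\tanh(Rt)=\frac2R\sum_{m\ge0}\operatorname{Re}\frac1{t-iy_m}.$$

We apply Theorem 2(c) to this series and to its derivative and obtain

$$|\Lambda_k(0)|=\frac4R\sum_mq_k(y_m)\quad(k\text{ odd}),\qquad|\Lambda_k'(0)|=\frac4{R^2}\sum_m|q_k'(y_m)|\quad(k\text{ even}).$$

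There is no cancellation, because $q_k>0>q_k'$. For $0\le t\le y_0\le1$, we have $y_0+\sqrt{1+y_0^2}\cosh t\le e^{2y_0}$. Hence both $q_k(y_0)$ and $|q_k'(y_0)|$ are at least $y_0e^{-2y_0(k+2)}$.

This proves (6) for odd $k$. For even $k$, the bound $|\Lambda_k''|\le2$ gives $|\Lambda_k(b)-\Lambda_k(0)|\ge|\Lambda_k'(0)|b-b^2$. Thus (6) holds at $0$ or at $\min\{\beta,|\Lambda_k'(0)|/2\}$.

Now define

$$\tilde h_s(x)=\sum_k\frac1{2\pi\Lambda_k(b_k)}\int_{\mathbb S^2}\tanh(w\cdot x+b_k)\,h_{s,k}(w)\,dw.$$

For large $R$, Theorem 2(b) and (6) show that the series converges in $\|\cdot\|_*$, uniformly in $s$. Theorem 2(a) gives the stated values. □

Let $\mathbb T=\mathbb R^2/2\pi\mathbb Z^2$, and let $\mathbb T'$ be the torus without the four fixed points of $p\mapsto-p$. These four points are also fixed by

$$\mathsf A=\begin{pmatrix}5&2\\2&1\end{pmatrix}.$$

The eigenvalues of $\mathsf A$ are $\lambda=3+2\sqrt2$ and $1/\lambda$. We choose corresponding eigenvectors $e_u,e_s$ with first component one.

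**Lemma 6** *Let $d=3$. There are $R,T_0>0$, a map $H\in\mathcal R(T_0)$ and an analytic local diffeomorphism $\Pi:\mathbb T'\to R\,\mathbb S^2$ with $H\circ\Pi=\Pi\circ\mathsf A$. Furthermore, there is a vector field $v$, analytic near the closure of $\Pi(\mathbb T')$ in $\mathbb R^3$, with*

$$v(\Pi(p))=\sin(p_1)\,D\Pi(p)e_s.$$

*Proof* We first construct an abstract analytic surface. We follow the surgery of [14], with a simpler cap, since we do not need to preserve area.

The quotient $\mathbb T/\pm$ is a topological sphere with four marked points. Near one of them, write $p=p^*+\alpha_1e_u+\alpha_2e_s$ and use the coordinate $\zeta=(\alpha_1+i\alpha_2)^2$. Locally, $\mathsf A$ is the time-$2\log\lambda$ map of $\dot\alpha_1=\alpha_1/2$, $\dot\alpha_2=-\alpha_2/2$. With $|\zeta|$ the complex modulus, this equation becomes

$$\dot\zeta=|\zeta|. \tag{7}$$

For the cap, consider the cylinder $(t,\varphi)\in\mathbb R\times\mathbb R/2\pi\mathbb Z$ with the field

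$$\dot t=\sqrt{t^2+\sin^2(\varphi/2)},\qquad\dot\varphi=0.$$

On the ends $\pm t>1$, the coordinates

$$\zeta_\pm=\frac{e^{i\varphi}}{|t|+\sqrt{t^2+\sin^2(\varphi/2)}}$$

satisfy $\dot\zeta_\pm=\mp\zeta_\pm$. Adding the two points $\zeta_\pm=0$ gives a sphere with a Lipschitz field that is analytic except at $(t,\varphi)=(0,0)$. There, the coordinate $\zeta=t+i\sin(\varphi/2)$ satisfies (7).

We attach one cap at each marked point. To do so, we remove $\zeta=0$ on both sides and insert a neck with coordinates $(\rho,\psi)\in(-\rho_0,\rho_0)\times\mathbb R/2\pi\mathbb Z$. We identify $\zeta=|\rho|e^{i\psi}$, with $\rho>0$ on the side of $\mathbb T/\pm$ and $\rho<0$ on the side of the cap. The resulting analytic surface is a sphere with four holes, each filled by a disk. On both halves of a neck, (7) becomes the same analytic equation

$$\dot\rho=\rho\cos\psi,\qquad\dot\psi=-\sin\psi.$$

Hence $\mathsf A$ and the time-$2\log\lambda$ maps of the caps join to an orientation-preserving analytic diffeomorphism $f$. By Theorem 3, we may identify the surface with $\mathbb S^2$.

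The field $\sin(p_1)e_s$ is odd, so it descends to $\mathbb T'/\pm$. Along this field, $\dot\zeta$ is an even analytic function of $(\alpha_1,\alpha_2)$ that vanishes at zero. Substituting $\alpha_1+i\alpha_2=\sqrt\rho\,e^{i\psi/2}$ into its power series shows that

$$\dot\zeta/\zeta=\dot\rho/\rho+i\dot\psi$$

extends analytically across $\rho=0$. Thus the field extends analytically to a neighborhood of the closure of $\mathbb T'/\pm$.

Finally, we realize $f$ by a flow. Take a smooth isotopy from the identity to $f$ and a fine partition of its time interval. At the interior partition points, replace the maps by $C^1$-close analytic maps. Join consecutive maps by convex combinations, projected radially to $\mathbb S^2$. This gives finitely many analytic paths of diffeomorphisms, whose velocity fields are analytic on $[0,1]\times\mathbb S^2$.

We apply Lemma 5, with a common $R$, to the components of these fields, and multiply the extensions by $R$. By uniqueness for ODEs, the resulting flow map satisfies $H(Ry)=Rf(y)$. By Lemma 2, it belongs to some $\mathcal R(T_0)$. We take $\Pi$ to be the scaled quotient map and extend $v$ off the sphere by radial projection. □

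For a diffeomorphism $G$ and a field $V$, write $G^*V=(DG)^{-1}V\circ G$. Lemma 6 implies

$$\big((H^N)^*v\big)(\Pi(p))=\lambda^N\sin\big((\mathsf A^Np)_1\big)\,D\Pi(p)e_s. \tag{8}$$

For $d>3$, we let $H$ and $v$ act on the first three coordinates and regard the sphere as a subset of $\mathbb R^3\times\{0\}$.

### 4.4 Maps of logarithmic depth

In this subsection, $d\ge3$. We work in the coordinates $\xi_i=\sinh x_i$. The sets $\mathcal R(T)$ and the norm $\|\cdot\|_*$ keep their meaning, but maps and fields are expressed in $\xi$. The equation $\dot x_i=\pm\tanh x_i$ becomes $\dot\xi_i=\pm\xi_i$. Therefore, every diagonal matrix with entries in $[e^{-T},e^T]$ belongs to $\mathcal R(T)$.

We call a sequence of maps $\Psi_N$ *cheap* on an open set $O$ if the following holds. For every compact $E\subset O$ and every $a>0$, there is $C$ such that, for all large $N$:

- $\Psi_N$ is defined and $e^{CN}$-Lipschitz on $E$;
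- some $\Phi\in\mathcal R(CN)$ satisfies $|\Phi-\Psi_N|\le e^{-aN}$ on $E$.

We say that $\Psi_N$ maps $O$ *compactly* into $O'$ if the images of each compact subset of $O$ eventually lie in a fixed compact subset of $O'$. We have three rules.

(C1) A composition of two cheap sequences is cheap if the inner one maps compactly into the domain of the outer one.

(C2) Sequences in $\mathcal R(O(N))$ are cheap. If $\Psi_N$ is cheap and $D_N$ is diagonal with entries in $[e^{-CN},e^{CN}]$, then $D_N\Psi_N$ is cheap.

(C3) A sequence with the required Lipschitz bounds is cheap if, for every $E$ and $a$, it is eventually within $e^{-aN}$ of some cheap sequence on $E$.

These follow from (3) and the triangle inequality. In (C1) and (C2), we first fix the Lipschitz bound of the outer map and then approximate the inner map accurately enough.

A sequence of functions $g_N$ on an open interval $I$ is called *cheap* if it is uniformly bounded on compact subintervals and the shears $\xi\mapsto\xi+g_N(\xi_j)e_i$ are cheap on $\{\xi_j\in I\}$. By symmetry, this does not depend on the pair $i\ne j$ or on the sign of $g_N$.

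The next lemma magnifies an infinitesimal motion to a shear.

**Lemma 7** *Let $g_N$ be uniformly bounded and $e^{O(N)}$-Lipschitz on compact subintervals of $I$. Let $\chi$ be a smooth diffeomorphism of $\{\xi_2\in I\}$ such that the constant sequences $\chi$ and $\chi^{-1}$ are cheap. Assume that, for every compact $I'\subset I$ and $a>0$, there are $G_N\in\mathcal R(O(N))$ and fields $V_N$ with $\|V_N\|_*\le e^{O(N)}$ such that $Y_N=\chi^*G_N^*V_N$ satisfies*

$$|Y_{N,1}(te_2)-g_N(t)|\le e^{-aN}\qquad(t\in I',\ N\text{ large}).$$

*Then $g_N$ is cheap.*

*Proof* By (3), $Y_N$ and $DY_N$ are bounded by $e^{CN}$ on compact sets. Let $\eta=e^{-a'N}$ with $a'$ large. By Lemma 2, the time-$\eta$ map of $V_N$ lies in $\mathcal R(1)$. Its conjugate by $G_N$ lies in $\mathcal R(O(N))$ and tends to the identity. By (C1), the time-$\eta$ map $\Gamma_N$ of $Y_N$ is cheap. On compact sets,

$$\Gamma_N=\mathrm{id}+\eta Y_N+O(\eta^2e^{2CN}).$$

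Set $D_N=\operatorname{diag}(\eta,1,\sqrt\eta,\dots,\sqrt\eta)$. Then $D_N^{-1}\Gamma_ND_N$ is cheap by (C1) and (C2). For bounded $\xi$ with $\xi_2\in I'$, we have

$$D_N^{-1}\Gamma_N(D_N\xi)=\xi+Y_{N,1}(\xi_2e_2)e_1+O(\sqrt\eta\,e^{2CN}).$$

Since $C$ does not depend on $a'$, rule (C3) applies. □

**Lemma 8** *The following sequences of functions are cheap:*

(i) *$\gamma_Nh$, for a real-analytic $h$ and bounded numbers $\gamma_N$;*

(ii) *$S_{a,N}(t)=t/\sqrt{t^2+e^{-2aN}}$, for fixed $a>0$;*

(iii) *sums and products of cheap sequences, and compositions $h_N\circ g_N$ of cheap sequences if $g_N$ maps compactly into the domain of $h_N$;*

(iv) *$\sin(M_Nt+\omega_N)$ on $\mathbb R$, for $|M_N|\le e^{O(N)}$ and arbitrary $\omega_N$.*

*Proof* (i) We use Lemma 7 with $\chi=G_N=\mathrm{id}$ and $V_N=\gamma_N\tilde h(x_2)\partial_{x_1}$, where $\tilde h$ approximates $h\circ\sinh$ as in Lemma 3. Note that $\partial_{x_1}=\partial_{\xi_1}$ on the $\xi_2$-axis.

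(ii) We take $\chi=\mathrm{id}$ and $V_N=\tanh(x_2)\partial_{x_1}$, and let $G_N$ multiply $\xi_2$ by $e^{aN}$. The claim follows from $\tanh x_2=\xi_2/\sqrt{1+\xi_2^2}$.

(iii) Sums correspond to compositions of shears. For $h_N\circ g_N$, we take $\eta=e^{-a'N}$ and successively perform

$$\xi_3\leftarrow\eta\xi_3,\quad\xi_3\leftarrow\xi_3+g_N(\xi_2),\quad\xi_1\leftarrow\xi_1+h_N(\xi_3),\quad\xi_3\leftarrow\xi_3-g_N(\xi_2),\quad\xi_3\leftarrow\xi_3/\eta.$$

This sequence of maps is cheap, and its only effect is to add $h_N(g_N(\xi_2)+\eta\xi_3)$ to $\xi_1$. Since $a'$ is arbitrary, (C3) applies. Products follow from (i) and $gh=\frac14(g+h)^2-\frac14(g-h)^2$.

(iv) Fix $p_0\in\mathbb T'$. The curve $t\mapsto\Pi(p_0+te_u)$ is regular and analytic near $t=0$. After renumbering the coordinates, it is a graph over an interval $I$ of the $\xi_2$-axis:

$$\Pi(p_0+t(y)e_u)=\chi(ye_2),\qquad\chi(\xi)=\xi+\sum_{i\ne2}h_i(\xi_2)e_i.$$

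Here the $h_i$ are analytic and $t(\cdot)$ is an analytic diffeomorphism. By (i), $\chi$ and $\chi^{-1}$ are cheap.

Along the axis, the vector $(D\chi)^{-1}D\Pi\,e_s$ is not parallel to $e_2$. After shrinking $I$ and renumbering the other coordinates, its first component $m(y)$ has no zero on $I$.

We apply Lemma 7 with $G_N=H^N$ and $V_N=\lambda^{-N}\tilde v$. Here $\tilde v$ is given by Lemma 3 and approximates $v$ up to $e^{-a'N}$ on the closure of $\Pi(\mathbb T')$. By (3), the pull-back magnifies this error by at most $Ce^{LT_0N}$, and $a'$ is arbitrary. Hence (8) shows that

$$m(y)\sin\big(\lambda^Nt(y)+\varphi_N\big),\qquad\varphi_N=(\mathsf A^Np_0)_1,$$

is cheap on $I$. By (i) and (iii), $\sin(\lambda^Nt+\varphi_N)$ is cheap near $t=0$.

The same holds with $kN$ in place of $N$, for any fixed integer $k\ge1$. Choose $k$ with $M_N\lambda^{-kN}\to0$. Composing with $t\mapsto\lambda^{-kN}(M_Nt+\omega_N')$, where $\omega_N'\in[0,2\pi)$ is congruent to $\omega_N-\varphi_{kN}$, proves (iv). □

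From the sine, we obtain a sawtooth. Let $\langle y\rangle\in[-\frac12,\frac12)$ be the difference between $y$ and a nearest integer.

**Lemma 9** *Let $a>0$, $|M_N|\le e^{O(N)}$ and $\omega_N\in\mathbb R$. There is a cheap sequence $\varsigma_N:\mathbb R\to[-\frac12,\frac12]$ with*

$$|\varsigma_N(t)-\langle M_Nt+\omega_N\rangle|\le e^{-aN}\quad\text{whenever}\quad|\langle M_Nt+\omega_N\rangle|\le\tfrac12-e^{-aN}.$$

*Proof* Let $\vartheta=\frac\pi2(M_Nt+\omega_N)+\frac\pi4$ and $S=S_{2a,N}$. Define

$$\varsigma_N(t)=\frac2\pi\arcsin\frac{S(\cos\vartheta)\sin\vartheta-S(\sin\vartheta)\cos\vartheta}{\sqrt2}.$$

The two products have the same sign. Hence the argument has modulus at most $1/\sqrt2$, and $\varsigma_N$ is cheap by Lemma 8.

If $S$ is replaced by the sign function, the argument equals $\sin(\vartheta-\vartheta_0)$, where $\vartheta_0$ is the midpoint of the quadrant containing $\vartheta$. The formula then gives exactly $\langle M_Nt+\omega_N\rangle$. Under the stated condition, $|\sin\vartheta|$ and $|\cos\vartheta|$ are at least $e^{-aN}$. At such points, $S$ differs from the sign function by at most $e^{-2aN}/2$, which proves the estimate. □

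The sawtooth allows us to overwrite a coordinate. We store its old value in the low digits of another coordinate, and then read it out again.

**Lemma 10** *Let $g_N$ be cheap on $\mathbb R$, let $a,r>0$, and let $\mathfrak m_N$ be measures of mass at most one on $Q_r$. There is $C$ such that, for large $N$, some $\Phi\in\mathcal R(CN)$ satisfies*

$$|\Phi(\xi)-(g_N(\xi_1),\dots,g_N(\xi_d))|\le e^{-aN}$$

*outside a set of $\mathfrak m_N$-measure at most $e^{-aN}$.*

*Proof* Let $M=e^{a'N}$. Averaging over $\omega\in[0,1]$, we find $\omega=\omega_N$ such that

$$|\langle M\xi_2+\omega\rangle|\le\tfrac12-\tfrac1M \tag{9}$$

outside a set of measure at most $2/M$. Let $\varsigma$ be the sawtooth for $(M,\omega)$ with parameter $a'$. The following four steps form a cheap sequence of maps:

$$\xi_1\leftarrow\frac{\xi_1}{4rM},\qquad\xi_1\leftarrow\xi_1-\frac{\varsigma(\xi_2)}M,\qquad\xi_2\leftarrow\xi_2+\xi_1,\qquad\xi_1\leftarrow\xi_1+g_N\big(4r\varsigma(\xi_2)\big).$$

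Let $\xi\in Q_r$ satisfy (9), and let $\xi'$ be its image after three steps. Then $\xi_1'$ and $\xi_2'-\xi_2$ are $O(1/M)$, and

$$M\xi_2'+\omega\in\mathbb Z+\frac{\xi_1}{4r}+O(1/M).$$

Thus $4r\varsigma(\xi_2')=\xi_1+O(1/M)$. The final image is $(g_N(\xi_1),\xi_2,\dots,\xi_d)+O(e^{CN}/M)$, where $C$ does not depend on $a'$. Hence we can overwrite the first coordinate with any prescribed exponential accuracy and exceptional measure.

We repeat this for the other coordinates. Each time, we discard the exceptional set and push the measure forward by the element of $\mathcal R(O(N))$ just constructed. These measures are supported in a fixed cube. Earlier errors are multiplied by at most $e^{O(N)}$, so a sufficiently large $a'$ proves the claim. □

### 4.5 Sharp rates

We can now prove the two main results. Both are stated in the original coordinates and for any $U$ as in Sect. 2.3.

**Theorem 4** *Let $d\ge3$, and let $F$ be a real-analytic map from a neighborhood of a compact set $E\subset\mathbb R^d$ to $\mathbb R^d$. There are $c,T_1>0$ such that, for every $T\ge T_1$ and every probability measure $\mathfrak m$ on $E$, some flow map of depth $T$ satisfies*

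$$\mathfrak m\big\{|\Phi_\theta-F|>e^{-cT}\big\}\le e^{-cT}. \tag{10}$$

*Assume in addition that $E$ is a cube, and that $F$ is not injective on its interior or $\det DF\le0$ at an interior point. Then, for $1\le p<\infty$, there are $c,C>0$ such that, for large $T$,*

$$e^{-CT}\le\inf_\theta\|\Phi_\theta-F\|_{L^p(E)}\le e^{-cT}. \tag{11}$$

*Proof* We round the input to a grid, write $F$ into the digits that have become free, and read these digits out.

We express $E$ and $F$ in the coordinates $\xi$, and fix a sequence of probability measures $\mathfrak m_N$ on $E$. Let $F$ be analytic with $|F|\le r$ on a compact neighborhood $E'$ of $E$. By Lemma 3, there are fields $V_N$ with $\|V_N\|_*\le e^{O(N)}$ whose $\xi$-components are within $e^{-N}$ of $F$ on $E'$. Set

$$M=e^N,\qquad m=\lceil e^{aN}\rceil,\qquad\eta=\frac1{4rmM}.$$

For a large fixed $a$, the time-$\eta$ map $\Gamma$ of $V_N$ belongs to $\mathcal R(1)$ and satisfies

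$$\Gamma(\xi)=\xi+\eta F(\xi)+O(\eta e^{-N})\qquad(\xi\in E').$$

By averaging, choose $\omega$ such that $|\langle M\xi_i+\omega\rangle|\le\frac12-e^{-N}$ for all $i$, outside a set of $\mathfrak m_N$-measure at most $2de^{-N}$. Let $\varsigma$ be the sawtooth for $(M,\omega)$ with parameter $a+3$. Let $\hat\varsigma$ be the sawtooth for $(mM,m\omega)$ with parameter $1$.

We first apply Lemma 10 to $t-\varsigma(t)/M$, with accuracy $e^{-(a+3)N}$. Outside a set of measure $O(e^{-N})$, this sends $\xi$ to $\bar\xi+O(\eta e^{-N})$, where $M\bar\xi_i+\omega\in\mathbb Z$ and $|\bar\xi-\xi|\le e^{-N}$.

Next, we apply $\Gamma$. The resulting point $\xi'=\bar\xi+\eta F(\xi)+O(\eta e^{-N})$ satisfies

$$mM\xi_i'+m\omega\in\mathbb Z+\frac{F_i(\xi)}{4r}+O(e^{-N}).$$

Finally, we apply Lemma 10 to $4r\hat\varsigma$ and the image of the remaining measure. We obtain $F(\xi)+O(e^{-N})$ outside a set of measure $O(e^{-N})$.

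Thus, for large $N$, depth $CN$ suffices for error and exceptional measure at most $e^{-N/2}$. The constant $C$ and the threshold for $N$ can be chosen independently of the measures. Otherwise, there would be $N_j\uparrow\infty$ and measures $\mathfrak m_{N_j}$ for which depth $jN_j$ fails, contradicting what we proved for every sequence.

Since arsinh is 1-Lipschitz and flow maps are dense in $\mathcal R(T)$, we obtain (10). On the exceptional set, $|\Phi_\theta-F|\le T+C$ by (3). This gives the upper bound in (11). The lower bound follows from Lemma 1. □

**Theorem 5** *Under the assumptions of Sect. 2.3, let $K\ne I$. There are $c,C>0$ such that the following holds for all large $T$.*

(a) *If $\det K>0$, then $e^{-CT^2}\le\Delta(T)\le e^{-cT^2}$.*

(b) *If $\det K=0$, or if $\det K<0$ and $d\ge3$, then $e^{-CT}\le\Delta(T)\le e^{-cT}$. The lower bound also holds for $\det K<0$ and $d=2$.*

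(c) *If $d=1$ and $K<0$, then $c\le\Delta(T)\le C$.*

*Proof* We begin with the lower bounds. Let $\Phi$ be a flow map of depth $T$. If $|\Phi(x_0)-\mu^*(x_0)|\ge1$, then (4) bounds its loss from below by a constant. Otherwise, $x_1$ is Gaussian with covariance $\sigma^2BB^\top$ and with mean in a fixed bounded set. In both cases,

$$J(\Phi)-J(\mu^*)\ge c\int_{\mathbb R^d}\min\{1,|\Phi-\mu^*|^2\}\,e^{-C|x|^2}dx. \tag{12}$$

Choose $y$ with $|(K-I)y|=2$. For large $T$, we have $|\mu^*(x)-x|\ge T+1$ on $Ty+Q_1$. By (3), $|\Phi-\mu^*|\ge1$ on this cube. Hence (12) gives the lower bound in (a).

If $\det K\le0$, then Lemma 1 and (12) give the lower bound in (b).

In case (c), the function $\Phi-\mu^*$ has slope at least $|K|$. Its modulus is therefore at least $|K|/2$ on half of $[-1,1]$, and (12) gives a positive constant. The upper bound in (c) follows by taking $\theta=0$.

For the other upper bounds, we need to control the closed loop. Suppose that $|\Phi-\mu^*|\le\delta\le1$ on $Q_R\setminus Z$, and that this set contains $x_0$. We claim that

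$$J(\Phi)-J(\mu^*)\le C\delta^2+C(1+T)^2\big(e^{-cR^2}+\operatorname{vol}Z\big)^{1/2}. \tag{13}$$

Let $X=1+\sum_{j<n}|\epsilon_j|$, and consider the first index $k<n$, if there is one, with $x_k\notin Q_R\setminus Z$. Then $k\ge1$. Up to this index, the feedback differs from $\mu^*$ by at most one, so $|x_k|\le CX$. Hence either $CX>R$ or $x_k\in Z$.

The first event has probability at most $Ce^{-cR^2}$. The second has probability at most $C\operatorname{vol}Z$, because the transition densities are uniformly bounded. On every trajectory, (3) gives $|(\Phi-\mu^*)(x_j)|\le C(T+X)$ for $j<n$. Now (13) follows from (4) and the Cauchy–Schwarz inequality.

At the price of doubling $\delta$, we may construct $\Phi$ in $\mathcal R(T)$. For (a), we use Lemma 4 with $R$ proportional to $T$ and $Z=\emptyset$. Then (13) is at most $e^{-cT^2}$.

For (b), let $R=\sqrt N$. Suppose first that $\det K=0$. Then $\mu^*=G_2\circ F\circ G_1$, where $F$ sets at least one coordinate to zero and leaves the others unchanged, and $G_1,G_2$ are invertible affine maps. By changing the sign of a deleted coordinate, we can give each $G_i$ a positive determinant.

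Multiplying the deleted coordinates $\xi_i$ by $e^{-2N}$ approximates $F$ up to $e^{-N}$ on $Q_{CR}$. We approximate $G_1$ and $G_2$ by Lemma 4. This gives depth $O(N)$, $\delta=O(e^{-N})$ and $Z=\emptyset$.

Now suppose that $\det K<0$ and $d\ge3$. Then $\mu^*=G\circ F$, where $F=\operatorname{diag}(-1,1,\dots,1)$ and $G$ has positive determinant. Let $D\in\mathcal R(R)$ multiply all coordinates $\xi_i$ by $e^{-R}$. In the coordinates $x$, the map $D$ sends $Q_R$ into $Q_1$ and commutes with $F$, and its inverse is $e^R$-Lipschitz.

Let $\mathfrak m$ be the image under $D$ of the average of the point mass at $x_0$ and the uniform distribution on $Q_R$. Theorem 4 with $E=Q_1$ provides $\Psi$ of depth $O(N)$ with $|\Psi-F|\le e^{-2N}$ outside a set of $\mathfrak m$-measure at most $e^{-2N}$. Therefore,

$$|D^{-1}\Psi D-F|\le e^{R-2N}\ \text{ on }Q_R\setminus Z,\qquad x_0\notin Z,\qquad\operatorname{vol}Z\le2(2R)^de^{-2N}.$$

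We compose with the approximation of $G$ on $Q_{R+1}$ from Lemma 4. Again, the depth is $O(N)$ and $\delta=O(e^{-N})$.

In both cases, (13) is at most $e^{-cN}$ for large $N$. Taking $N$ proportional to $T$ completes the proof. □

## 5 Application

### 5.1 Moving point in $d$ dimensions

We consider the first example of [1] without obstacles and in any dimension:

$$x_{k+1}=x_k+hu_k,\qquad r_k(x,u)=-\ell_k(\|x-x^\star\|_2).$$

Here $h>0$, and each $\ell_k$ is nondecreasing, nonconstant on $(0,\infty)$ and of at most quadratic growth. This includes the distance, a quadratic terminal penalty, a bonus for entering a ball around the target, and bounded truncations of these.

We verify (4) for $\mu^*(x)=(x^\star-x)/h$. With $\psi_k(y)=\mathbb E\,\ell_k(\|y+h\sigma\epsilon_0\|_2)$, we have

$$J(\mu)-J(\mu^*)=\sum_{k<n}\mathbb E\big[\psi_{k+1}\big(h(\mu-\mu^*)(x_k)\big)-\psi_{k+1}(0)\big].$$

Each $\psi_k$ is smooth, even and of at most quadratic growth. This gives the upper bound in (4).

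For the lower bound, recall that a noncentral chi-square distribution is a Poisson mixture of central ones. Hence $\psi_k(y)$ is the average of the numbers $a_j=\mathbb E\,\ell_k\big(h\sigma(\chi^2_{d+2j})^{1/2}\big)$, where $j$ is Poisson distributed with mean $\|y\|_2^2/(2h^2\sigma^2)$. These numbers increase strictly with $j$. Thus

$$\psi_k(y)-\psi_k(0)\ge(a_1-a_0)\big(1-e^{-\|y\|_2^2/(2h^2\sigma^2)}\big)\ge c\min\{1,|y|^2\}.$$

Since $K=-I/h$, Theorem 5 settles every dimension.

| Dimension | Gap $\Delta(T)$ | Depth needed for a gap $\delta\to0$ |
|---|---|---|
| $d$ even | $e^{-\Theta(T^2)}$ | $\Theta\big(\sqrt{\log(1/\delta)}\big)$ |
| $d\ge3$ odd | $e^{-\Theta(T)}$ | $\Theta(\log(1/\delta))$ |
| $d=1$ | $\Theta(1)$ | no depth suffices |

### 5.2 Linear-quadratic regulator

Let the running cost be $x^\top\mathsf Qx+u^\top\mathsf Ru$ with positive definite $\mathsf Q$ and $\mathsf R$. Let the terminal cost be $x^\top\mathsf Px$, where $\mathsf P$ is the positive definite solution of the discrete algebraic Riccati equation. Set $\mathsf G=\mathsf R+B^\top\mathsf PB$ and $K=-\mathsf G^{-1}B^\top\mathsf PA$. Completing the square gives, for $\mu^*(x)=Kx$,

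$$J(\mu)-J(\mu^*)=\sum_{k<n}\mathbb E\,(\mu(x_k)-Kx_k)^\top\mathsf G\,(\mu(x_k)-Kx_k).$$

Thus (4) holds, and

$$\operatorname{sign}\det K=(-1)^d\operatorname{sign}(\det A\,\det B).$$

Apart from the exceptional case $K=I$, the regime is therefore determined by the plant and does not depend on the cost matrices. Reversing the sign convention of a single actuator changes the sign of $\det B$. For $d\ge3$ and invertible $A$, this exchanges the rates $e^{-\Theta(T)}$ and $e^{-\Theta(T^2)}$, although the physical task is unchanged.

## 6 Conclusion

We determined how the optimality gap of the ODE policies of [1] depends on their depth. For an orientation-preserving gain, the rate is set by the bounded speed of the flow together with the Gaussian tails of the exploration. For an orientation-reversing gain and $d\ge3$, it is set by the Lipschitz constant of the flow, which limits the scale on which a reflection can be imitated. The second mechanism also gives the sharp $L^p$ rate for every analytic target that is not an orientation-preserving embedding.

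Two questions remain open. For $d=2$ and $\det K<0$, we proved only the lower bound, because our construction uses a sphere and a third coordinate. Furthermore, our rates concern the best parameters in $L^\infty$, and the parameters we construct may switch very rapidly. We have not shown that the same rates are attained with few switches, or by the projected gradient method of [1].

**Abbreviations**

ODE, Ordinary Differential Equation.
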